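\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{nnthm}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mb}{\bar{\mathcal{M}}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}_m}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\intercal}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}^{*}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\trace}{trace}
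\DeclareMathOperator{\spk}{sp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title[Moment Matching for Gaussian Mixture Models]{Moment Matching for Gaussian Mixture Models:\\ No Spurious Local Minima with Unknown Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian mixture model (GMM) can be fitted by locally optimizing either the likelihood or the distance between model and empirical moment tensors. Pereira, Kileel and Kolda made the second approach practical in high dimensions and asked whether its landscape differs fundamentally from that of the likelihood. We prove that it does. Consider $m$ equally weighted components in $\R^n$ whose means and full covariance matrices are all unknown. Suppose that no direction dominates the data and that the covariances are nearly equidistant, as happens for standard random ensembles once $n\ge m^C$. Then, for every order $d\ge6$ and a suitable augmentation constant, the moment objective has no spurious local minima among positive definite covariances. Under a margin condition it has none on the boundary either, and gradient descent recovers the mixture from almost every starting point. No extra components and no separation of the means are needed. For diagonal covariances and nearly equidistant means, order $d\ge3$ suffices. Both orders are optimal, and the conclusions are stable under sampling error. On random instances covered by the theorem, the population likelihood has a local maximum that is suboptimal by $\Omega(n/m)$.
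\end{abstract}

\maketitle

\section{Introduction}

In practice, Gaussian mixture models (GMMs) are fitted by local search. The usual choice is expectation maximization (EM), which ascends the likelihood. This function can have bad local maxima even with infinite data, three components and known equal weights \citep{JZBWJ}.

The method of moments offers another objective. \citet{PKK} showed how to evaluate it and its gradient, for arbitrary covariances, without forming any moment tensor. In their experiments it reached the same value from most starting points and was less sensitive to initialization than EM. They asked whether the two landscapes differ in a fundamental way, and whether theory could guide the choice of their augmentation constant.

In this work, we answer the first question affirmatively and identify a range of augmentation constants for which the moment landscape is benign. The model has exactly as many components as the data, and each has its own unknown covariance.

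\subsection{The Moment-Matching Objective}
We consider mixtures of $m\ge2$ equally weighted components in $\R^n$,
\[
X\sim\frac1m\sum_{j=1}^m\N(\mu_j,\Sigma_j),\qquad \theta=\{(\mu_j,\Sigma_j)\}_{j=1}^m\in\Theta .
\]
In the \emph{full model}, $\Theta$ allows all means and all positive semidefinite covariances. In the \emph{diagonal model}, the covariances must also be diagonal. The true parameter is $\theta^*\in\Theta$.

Let $\M^{(k)}(\theta)=\E(X^{\otimes k})$. Append a constant $\omega$ to get $\bar X=(X,\omega)\in\R^{n+1}$, and let $\Mb(\theta)=\E(\bar X^{\otimes d})$. Given a symmetric tensor $\Mh$ that estimates $\Mb(\theta^*)$, the objective of \citet[Sec.~4.3]{PKK} is
\begin{equation}\label{eq:F}
F(\theta)=\|\Mb(\theta)-\Mh\|^2 .
\end{equation}
The \emph{population} objective has $\Mh=\Mb(\theta^*)$, and equals
\[
\sum_{k=1}^d\binom dk\omega^{2(d-k)}\|\M^{(k)}(\theta)-\M^{(k)}(\theta^*)\|^2 .
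\]

\subsection{Moments versus Likelihood}
Our main result, Theorem~\ref{thm:main}, is deterministic, and its hypotheses do not mention the dimension. We preview its consequence for one random ensemble.

\begin{nnthm}[Preview of Corollary~\ref{cor:random} and Theorem~\ref{thm:lik}]
Let $d\ge6$, $m\ge3$ and $n\ge m^{C}$, where $C$ depends only on $d$. Let $\Sigma_i^*=I+W_i/10$, where the $W_i$ are independent matrices from the Gaussian orthogonal ensemble, and let $\|\mu_i^*\|\le1$. For a suitable $\omega$, the following hold in the full model with probability at least $0.99$.
\begin{enumerate}
\item[(A)] Every local minimizer of the population moment objective is $\theta^*$, up to relabeling. Gradient descent with small steps converges to one from almost every starting point.
\item[(B)] The population log-likelihood has a local maximizer whose value is $\Omega(n/m)$ below the maximum.
\end{enumerate}
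\end{nnthm}

The means may coincide, in which case only the covariances distinguish the components. To the best of our knowledge, no global landscape theorem was previously available, for moments or likelihood, for multivariate GMMs with three or more components and unknown covariances.

\subsection{Approach and Tools}
First, stationarity under linear changes of coordinates shows that a fitted mixture cannot have a dominant direction unless the data have one (Lemma~\ref{lem:apriori}). For such mixtures, only two terms matter in the Bell polynomial formula for the inner product of Gaussian moments. The problem becomes one of matching the moments of $m$ \emph{points}, each covariance being treated as a vector (Lemma~\ref{lem:reduce}).

Second, for large $\omega$ the first two moments of these points must nearly match. The fitted points then form a rotated copy of the true simplex (Lemma~\ref{lem:two}).

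Third, the rotation is governed by the sum of the cubes of the entries of an orthogonal matrix with unit row sums. We prove that the only local maxima of this function are permutation matrices (Proposition~\ref{prop:cubic}). Singular covariances require a separate argument, because the required rotations need not preserve positive semidefiniteness there.

\subsection{Related Work}
Most landscape results for GMMs assume known covariances. EM converges globally for two balanced components \citep{XHM,DTZ}. With more components, \citet{JZBWJ} construct bad local maxima and \citet{CSXZ} describe their structure. Global convergence has since been proved for well-separated mixtures fitted with extra components \citep{ZXFD}, and in one dimension with free weights \citep{uni}. \citet{AGW} obtain benign landscapes for maximum mean discrepancy in several cases, including a symmetric two-component mixture.

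Algebraic moment methods recover GMMs in polynomial time under nondegeneracy conditions; see \citet{HK} for spherical covariances and \citet{GHK} for general ones. The latter work also treats covariances as vectors and uses sixth moments. These methods apply to broader classes of mixtures than ours, but they say nothing about local search on \eqref{eq:F}. \citet{ZMXS} choose the weights of the moment orders for statistical efficiency.

We borrow three ideas. The inner product formula is due to \citet{PKK}. Analyzing a landscape one moment order at a time comes from work on the likelihood at low signal-to-noise ratio \citep{KB,FSWW}. Testing a rank-two rotation built from a largest entry is the method of \citet{Jin}, who classified the local maxima of the sum of fourth powers on the orthogonal group. For cubes, a cross term loses its sign and the rotation must fix the all-ones vector, so further estimates are needed.

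\section{Preliminaries}

\subsection{Notation}
Norms are Euclidean or Frobenius unless marked otherwise, and $\|\theta\|^2=\sum_j(\|\mu_j\|^2+\|\Sigma_j\|^2)$. The entrywise product is $\ast$. We set
\[
J=I-\tfrac1m\one\one\T,\qquad \G=\{Q\in\R^{m\times m}: Q\T Q=I,\ Q\one=\one\}.
\]
A tuple $x=(x_1,\dots,x_m)$ in a Euclidean space is regarded as a matrix with $m$ columns. Thus $xQ$ is the tuple with entries $\sum_iQ_{ij}x_i$. This applies in particular to tuples of covariances.

\subsection{Gaussian moments}
We use two formulas from \citet[Theorem~3.1 and Proposition~3.3]{PKK}. For $X\sim\N(\mu,\Sigma)$,
\begin{equation}\label{eq:moment}
\E(X^{\otimes k})=\sum_{b\le k/2}\frac{k!}{(k-2b)!\,b!\,2^b}\sym\big(\mu^{\otimes(k-2b)}\otimes\Sigma^{\otimes b}\big).
\end{equation}
Symmetrization is an orthogonal projection, so \eqref{eq:moment} bounds the moments and their derivatives in terms of $\|\theta\|$, independently of $n$.

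The inner product of the augmented $d$th moments of $\N(\mu,\Sigma)$ and $\N(\tilde\mu,\tilde\Sigma)$ is the complete Bell polynomial $B_d(\kappa_1,\dots,\kappa_d)$. Here $\kappa_1=\omega^2+\mu\T\tilde\mu$ and, with $Z=\Sigma\tilde\Sigma$ and $l\ge1$,
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa_{2l}&=(2l-1)!\trace(Z^l)+\tfrac{(2l)!}{2}\big(\mu\T\tilde\Sigma Z^{l-1}\mu+\tilde\mu\T Z^{l-1}\Sigma\tilde\mu\big),\\
\kappa_{2l+1}&=(2l+1)!\,\tilde\mu\T Z^l\mu .
\end{aligned}
\end{equation}

\subsection{Stationary points and spikiness}
\begin{definition}[Second-order stationarity]
A direction $\xi$ is \emph{free} at $\theta\in\Theta$ if $\theta\pm t\xi\in\Theta$ for small $t$. The point $\theta$ is \emph{second-order stationary} if $DF(\theta)[\theta'-\theta]\ge0$ for all $\theta'\in\Theta$, and $D^2F(\theta)[\xi,\xi]\ge0$ for all free $\xi$.
\end{definition}

Since $\Theta$ is convex, every local minimizer is second-order stationary. The free directions form a linear space, and $DF(\theta)$ vanishes on it at such a point.

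\begin{definition}[Spikiness]
Let $\mathcal V$ be the set of unit vectors in the full model, and the set of coordinate vectors in the diagonal model. The \emph{spikiness} of $\theta$ is
\[
\spk(\theta)=\max_j\max_{v\in\mathcal V}\,v\T(\Sigma_j+\mu_j\mu_j\T)v .
\]
\end{definition}

For example, $\N(0,I/\sqrt n)$ has covariance of norm one and spikiness $1/\sqrt n$.

\section{Characterizing Stationary Points}

\subsection{The main theorem}
Let $\Sigma_0=\frac1m\sum_i\Sigma_i^*$. We say that $\theta^*$ has a \emph{margin} if
\begin{equation}\label{eq:margin}
\sum_{i=1}^m c_i(\Sigma_i^*-\Sigma_0)\preceq\tfrac12\Sigma_0\qquad\text{whenever }\|c\|\le1 .
\end{equation}

\begin{theorem}\label{thm:main}
For each $d$ there is a constant $C$ with the following property. Let $\gamma,\eta>0$, and suppose that one of the following holds for all $i,k\in[m]$:
\begin{align*}
&\text{full model:}&&d\ge6,&&|\ang{\Sigma_i^*,\Sigma_k^*}-1-\gamma^2\delta_{ik}|\le\eta;\\
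&\text{diagonal model:}&&d\ge3,&&|\ang{\mu_i^*,\mu_k^*}-\gamma^2(\delta_{ik}-\tfrac1m)|\le\eta .
\end{align*}
Let $\Lambda\ge\max\{m,\gamma,1/\gamma,\max_i\|\Sigma_i^*\|\}$ and $\epsilon=\|\Mh-\Mb(\theta^*)\|$. Assume that
\[
\omega\ge\Lambda^{C},\qquad \max\{\spk(\theta^*),\epsilon\}\le\eta\le\omega^{-C}.
\]
Let $\theta$ be a second-order stationary point of $F$. If every $\Sigma_j$ is positive definite, or if $\theta^*$ has a margin, then after relabeling the components
\[
\|\theta-\theta^*\|\le\Lambda^C\epsilon .
\]
In particular, for the population objective, $\theta=\theta^*$.
\end{theorem}

Rescaling the data and $\omega$ together only rescales $F$, so the normalization is a choice of units. The theorem makes no assumption on the size or location of $\theta$.

\begin{example}[The orders are optimal]
Let $m\ge3$, so that $\G$ is infinite. In the full model with zero means and a margin, every tuple $\Sigma^*Q$ with $Q\in\G$ is feasible. By \eqref{eq:moment} it has the true moments through order five. In the diagonal model, replacing $\mu^*$ by $\mu^*Q$ preserves the first two moments.
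\end{example}

\subsection{Conventions for the proof}
Through Section~\ref{sec:proof} we assume the hypotheses of Theorem~\ref{thm:main}. We write $\Os(t)$ for a quantity of norm at most $\Lambda^{C'}t$. We call a quantity \emph{negligible} if its norm is at most $\omega^{C'}\eta^{c'}$. The positive constants $C',c'$ may vary between occurrences, but depend only on $d$.

Only finitely many such constants occur, and $C$ is chosen last. We may therefore assume that each $\Os(\omega^{-1/2})$ quantity is smaller than any prescribed power of $1/\Lambda$, and that each negligible quantity is smaller than any prescribed power of $1/\omega$.

To treat both models together, we split each component into a primary part $x_j$ and a secondary part $s_j$:
\[
(x_j,s_j,\nu)=\begin{cases}(\Sigma_j,\mu_j,2)&\text{in the full model},\\ (\mu_j,\Sigma_j,1)&\text{in the diagonal model}.\end{cases}
\]
Set $\tau=\omega^{-2\nu}$, and note that $d\ge3\nu$. The Gram matrix of $x^*J$ is $\gamma^2J+\Os(\eta)$. By polar decomposition there is a tuple $Y=x^*J+\Os(\eta)$, with the same range as $x^*J$, such that
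\[
Y\one=0,\qquad Y\T Y=\gamma^2J .
\]
Let $x_0=\frac1m\sum_ix_i^*$. Then $x^\circ=x_0\one\T+Y$ is a regular simplex, and $x^\circ-x^*$ is negligible.

\subsection{An a priori bound}
\begin{lemma}\label{lem:apriori}
At a second-order stationary point, $\|\theta\|=\Os(1)$ and $\spk(\theta)$ is negligible.
\end{lemma}
\begin{proof}
Let $P=I$, or $P=vv\T$ with $v\in\mathcal V$. The path $(e^{tP}\mu_j,e^{tP}\Sigma_je^{tP})$ stays in $\Theta$ for all real $t$, so $F$ has derivative zero along it. Let $P_1$ apply $P\oplus0$ to the first mode of a tensor. Since $\Mb(\theta)$ and $\Mh$ are symmetric, this derivative is $2d\ang{\Mb(\theta)-\Mh,P_1\Mb(\theta)}$. By Cauchy--Schwarz, $\|P_1\Mb(\theta)\|\le\|P_1\Mh\|$. Keeping only the entries whose last $d-2$ indices equal $n+1$, we obtain
\begin{equation}\label{eq:apriori}
\omega^{d-2}\|P\M^{(2)}(\theta)\|\le\|P_1\Mb(\theta^*)\|+\epsilon .
\end{equation}
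Take $P=I$. In both models $\|\M^{(1)}(\theta^*)\|\le\sqrt\eta$, so the right side is $\Os(\omega^{d-2})$.

Now take $P=vv\T$. For $X\sim\N(\mu,\Sigma)$, integration by parts gives
\[
\E\big((v\T X)\bar X^{\otimes(d-1)}\big)=(v\T\mu)\,\E\bar X^{\otimes(d-1)}+(d-1)\sym\big((\Sigma v,0)\otimes\E\bar X^{\otimes(d-2)}\big).
\]
For each true component, $|v\T\mu|\le\sqrt\eta$ and $\|\Sigma v\|\le\eta$. Hence the right side of \eqref{eq:apriori} is negligible. Both claims follow, because $0\preceq\Sigma_j+\mu_j\mu_j\T\preceq m\M^{(2)}(\theta)$.
\end{proof}

\subsection{Reduction to mixtures of points}
For $a+2b\le d$, define
\[
S_{a,b}(\theta)=\frac1m\sum_j\mu_j^{\otimes a}\otimes\Sigma_j^{\otimes b},\qquad
w_{a,b}=\frac{d!\,\omega^{2(d-a-2b)}}{a!\,b!\,2^b(d-a-2b)!},
\]
and let $f_{a,b}(\theta)=\|S_{a,b}(\theta)-S_{a,b}(\theta^*)\|^2$. These tensors are not symmetrized. We call $a+2b$ the \emph{order} of the term.

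\begin{lemma}\label{lem:reduce}
If $\|\theta\|=\Os(1)$ and $\spk(\theta)$ is negligible, then the first and second derivatives of $F-\sum w_{a,b}f_{a,b}$ at $\theta$ are negligible along unit directions. For unit $\xi$, so is
\[
\|D\Mb(\theta^*)[\xi]\|^2-\sum w_{a,b}\|DS_{a,b}(\theta^*)[\xi]\|^2 .
\]
\end{lemma}
\begin{proof}
Replacing $\Mh$ by $\Mb(\theta^*)$ has a negligible effect on the derivatives. All the quantities are then obtained by differentiating the kernel $B_d(\kappa_1,\dots,\kappa_d)$, or the simplified kernel
\[
B_d\big(\omega^2+\mu\T\tilde\mu,\ang{\Sigma,\tilde\Sigma},0,\dots,0\big)=\sum w_{a,b}\,(\mu\T\tilde\mu)^a\ang{\Sigma,\tilde\Sigma}^b ,
\]
at most twice. It suffices to show that each term dropped from \eqref{eq:kappa} remains negligible when at most two of its factors are replaced by unit directions.

A dropped term is a trace of at least four matrices, or a product of two vectors and at least one matrix. In the full model, every unreplaced matrix has negligible operator norm and every unreplaced vector has negligible length. This handles the second kind. For a trace, use the Frobenius norm on two factors, including the replaced ones, and the operator norm on the rest.

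In the diagonal model, a dropped term is a sum over coordinates of a product of at least three factors. Use the $\ell_2$ norm on two factors, including the replaced ones. The remaining factors have negligible $\ell_\infty$ norm.
\end{proof}

We may also replace $x^*$ by $x^\circ$ at negligible cost. The terms that involve only the primary parts then become
\[
f_k(x)=\Big\|\frac1m\sum_jx_j^{\otimes k}-\frac1m\sum_i(x_i^\circ)^{\otimes k}\Big\|^2 .
\]

\section{Matching the Moments of a Regular Simplex}

\subsection{The first two moments}
Write $\bar x=\frac1m\sum_jx_j$ and $X=xJ$. Then
\begin{equation}\label{eq:f12}
f_1=\|\bar x-x_0\|^2,\qquad m^2f_2=\|XX\T-YY\T+m(\bar x\bar x\T-x_0x_0\T)\|^2 .
\end{equation}

\begin{lemma}\label{lem:two}
Let $\cE$ be a Euclidean space containing the $x_i^\circ$, and let $\alpha>0$ depend only on $d$. Suppose that $x\in\cE^m$ has norm $\Os(1)$. Suppose also that at $x$ the function $\alpha\tau^{-1}f_1+f_2$ on $\cE^m$ has gradient $\Os(\tau)$ and Hessian at least $-\Os(\tau)I$. Then $x=x^\circ Q+\Os(\tau)$ for some $Q\in\G$.
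\end{lemma}
\begin{proof}
Translating all the points gives $\bar x-x_0=\Os(\tau)$. Directions that fix $\bar x$ then give
\begin{gather}
(XX\T-YY\T)X=\Os(\tau),\label{eq:two1}\\
4\|Xv\|^2+2u\T(XX\T-YY\T)u\ge-\Os(\tau)\label{eq:two2}
\end{gather}
for unit vectors $u\in\cE$ and $v\perp\one$. For \eqref{eq:two2} we used the direction $uv\T$.

Let $\sigma$ be the least singular value of $X$ on $\one^\perp$, with right singular vector $v$. The range of $Y$ has dimension $m-1$, so it contains a unit vector $u$ orthogonal to the other $m-2$ left singular vectors. Then \eqref{eq:two2} gives $6\sigma^2\ge2\gamma^2-\Os(\tau)$, and so $\sigma\ge\gamma/2$.

Let $G=X\T X$, and let $\Pi_Y$ project onto the range of $Y$. Equation \eqref{eq:two1} says that $XG=\gamma^2\Pi_YX+\Os(\tau)$. Applying $I-\Pi_Y$ and using $\sigma\ge\gamma/2$, we get $X=\Pi_YX+\Os(\tau)$. Hence $X(G-\gamma^2J)=\Os(\tau)$, and $G=\gamma^2J+\Os(\tau)$. Write $\Pi_YX=YR$ with $R=JRJ$. Then $R\T R=J+\Os(\tau)$. Let $Q$ fix $\one$ and act on $\one^\perp$ as the polar factor of $R$.
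\end{proof}

\subsection{The third moment}
For $Q\in\G$, the tuples $x^\circ Q$ and $x^\circ$ have the same first two moments. Their third moments therefore differ by as much as their third central moments. Since $\ang{Y_i,(YQ)_j}=\gamma^2(Q_{ij}-1/m)$, we find
\begin{equation}\label{eq:f3}
f_3(x^\circ Q)=\frac{2\gamma^6}{m^2}\big(m-h(Q)\big),\qquad h(Q)=\sum_{k,l}Q_{kl}^3 .
\end{equation}

\begin{proposition}\label{prop:cubic}
There is an absolute constant $c_1>0$ such that the following holds for $0\le\varepsilon\le c_1m^{-3}$. Let $Q\in\G$. Suppose that, for every skew-symmetric $A$ with $A\one=0$ and $\|A\|\le1$, the function $\varphi(t)=h(e^{tA}Q)$ satisfies $|\varphi'(0)|\le\varepsilon$ and $\varphi''(0)\le\varepsilon$. Then $Q$ is within $\bigO(\varepsilon)$ of a permutation matrix.
\end{proposition}

\begin{proof}
All implied constants in this proof are absolute. Put $c=1/m$ and $N=(Q\ast Q)Q\T$. Then $N\one=N\T\one=\one$, and
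\[
\tfrac13\varphi'(0)=\ang{N,A},\qquad \tfrac13\varphi''(0)=2\sum_{k,l}Q_{kl}(AQ)_{kl}^2+\ang{N,A^2}.
\]
Taking $A$ proportional to $N-N\T$ gives $\|N-N\T\|\le\varepsilon$.

\emph{Step 1: a spectral bound.}
For $v\in\R^m$ and $v'=Q\T v$,
\[
\|v\|^2\pm v\T Nv=\tfrac12\sum_{k,l}Q_{kl}^2(v_k\pm v'_l)^2 .
\]
Also $\sum_lQ_{kl}(v_k+v_l')=2v_k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:spec}
(2c-1)I\preceq\sym(N)\preceq I .
\end{equation}

\emph{Step 2: the test direction.}
Let $\rho=Q_{ij}$ be an entry that is largest in both its row and its column. Then $\rho\ge c$. We will show that $1-\rho=\bigO(m\varepsilon)$, so assume $\rho<1$.

Let $e$ and $f$ be the $i$th and $j$th coordinate vectors, and let $y=Qf$ and $z=Q\T e$. A tilde denotes subtraction of $c\one$. We have
\[
Ny=y\ast y,\qquad N\T e=Q(z\ast z),\qquad e\T Ny=\rho^2 .
\]
Choose $A=\tilde e\tilde y\T-\tilde y\tilde e\T$, so that $\|A\|\le2$ and $AQ=\tilde e\tilde f\T-\tilde y\tilde z\T$. With $c_0=4c^2\rho+2c^2-3c^3$, expanding gives
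\begin{align*}
\ang{\tilde e\ast\tilde e,\,Q(\tilde f\ast\tilde f)}&=\rho-4c\rho+c_0,\\
\ang{\tilde y\ast\tilde y,\,Q(\tilde z\ast\tilde z)}&=e\T N^2y-4c\rho^2+c_0,\\
\ang{\tilde e\ast\tilde y,\,Q(\tilde f\ast\tilde z)}&=\rho^3-2c\rho^2-2c\rho+c_0 .
\end{align*}
Thus $\sum Q_{kl}(AQ)_{kl}^2=\rho-2\rho^3+e\T N^2y$. Define $K=\rho I-N$, $r=1-\rho^2$, and
\[
\delta_y=y\T Ky=\sum_ky_k^2(\rho-y_k),\qquad \delta_z=e\T Ke=\sum_lz_l^2(\rho-z_l).
\]
Both numbers are nonnegative. Let $\Delta=\delta_y+\delta_z$. From
\[
A^2=(\rho-c)(\tilde e\tilde y\T+\tilde y\tilde e\T)-(1-c)(\tilde e\tilde e\T+\tilde y\tilde y\T)
\]
we get $\ang{N,A^2}=2\rho^3-2\rho+2cr+(1-c)\Delta+\bigO(\varepsilon)$. Since $e\T K^2y=e\T N^2y-\rho^3$, the second-order hypothesis becomes
\begin{equation}\label{eq:H}
H:=\Delta+2e\T K^2y+c(2r-\Delta)\le\bigO(\varepsilon).
\end{equation}

\emph{Step 3: the case $\Delta\ge r$.}
By \eqref{eq:spec}, the spectrum of $K_s=\sym(K)$ lies in $[\rho-1,\,1+\rho-2c]$. Therefore
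\[
K_s^2\preceq2(\rho-c)K_s+(1-\rho)(1+\rho-2c)I .
\]
The vector $w=e-y$ has $\|w\|^2=2(1-\rho)$ and $w\T K_sw=\Delta+\bigO(\varepsilon)$. Moreover $4e\T K_s^2y\ge-w\T K_s^2w$. It follows that
\begin{align*}
H+\bigO(\varepsilon)&\ge\Delta-(\rho-c)\Delta-(1-\rho)^2(1+\rho-2c)+c(2r-\Delta)\\
&=(1-\rho)(\Delta-r+4c)\ge4c(1-\rho).
\end{align*}

\emph{Step 4: the case $\Delta<r$.}
Let $p=Ky$ and $q=K\T e$. Then
\[
\|p\|^2=\sum_ky_k^2(\rho-y_k)^2,\qquad\|q\|^2=\sum_lz_l^2(\rho-z_l)^2 .
\]
Since $p\perp e$ and $q\perp y$, their projections onto the span of $e$ and $y$ are $\delta_y(y-\rho e)/r$ and $\delta_z(e-\rho y)/r$. These have squared norms $\delta_y^2/r$ and $\delta_z^2/r$, and inner product $-\rho\delta_y\delta_z/r$. Hence
\begin{align*}
2e\T K^2y=2\ang{p,q}&\ge-\frac{\rho(\delta_y^2+\delta_z^2)}r-\Big(\|p\|^2-\frac{\delta_y^2}r\Big)-\Big(\|q\|^2-\frac{\delta_z^2}r\Big)\\
&=\frac{\delta_y^2+\delta_z^2}{1+\rho}-\|p\|^2-\|q\|^2\ \ge\ -\Delta .
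\end{align*}
The last step is Lemma~\ref{lem:scalar}, applied to $y$ and to $z$ with the entry $Q_{ij}$ removed. Thus $H\ge cr\ge c(1-\rho)$. In both cases \eqref{eq:H} gives $\rho\ge1-\varepsilon'$, where $\varepsilon'=\bigO(m\varepsilon)$.

\emph{Step 5: conclusion.}
Call a row or column \emph{matched} if it contains an entry at least $1-\varepsilon'$. Its other entries have absolute value at most $\sqrt{2\varepsilon'}<1/m$, provided $c_1$ is small. If some row is unmatched, take the largest entry among all unmatched rows. It is at least $1/m$, so its column is unmatched, and it is largest in its row and column. This contradicts Steps 2--4.

After permuting columns, we therefore have $Q=I+E$ with $\|E\|^2\le2m\varepsilon'=\bigO(c_1)$. Since $E+E\T=-EE\T$, we have $Q\ast Q=I+\bigO(\|E\|^2)$, and so $N-N\T=-2E+\bigO(\|E\|^2)$. Hence $\|E\|=\bigO(\varepsilon)$.
\end{proof}

Note that $Qe^{tA}=e^{tQAQ\T}Q$. Together with \eqref{eq:f3}, the proposition gives the following.

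\begin{corollary}\label{cor:third}
Let $x=x^\circ Q+\Os(\tau)$ with $Q\in\G$. Suppose that, for every $A$ as above, $t\mapsto f_3(xe^{tA})$ has first derivative $\Os(\tau)$ and second derivative at least $-\Os(\tau)$ at zero. Then $Q$ is within $\Os(\tau)$ of a permutation matrix.
\end{corollary}

\section{Proof of the Main Theorem}\label{sec:proof}

Let $\theta$ be as in Theorem~\ref{thm:main}. We first prove, for each model, that after relabeling
\begin{equation}\label{eq:close}
\|\theta-\theta^*\|=\Os(\tau).
\end{equation}

\subsection{Full covariances}
By Lemma~\ref{lem:apriori}, all means are negligible. By Lemma~\ref{lem:reduce}, the first two derivatives of $F$ in the covariances agree at $\theta$, up to negligible errors, with those of
\begin{equation}\label{eq:g}
g=\sum_{b\ge1}w_{0,b}f_b=w_{0,2}\big(\alpha\tau^{-1}f_1+f_2+\beta\tau f_3+g_4\big).
\end{equation}
Here $\alpha,\beta>0$ depend only on $d$, and the derivatives of $g_4$ are $\Os(\tau^2)$. The next lemma removes the semidefinite constraints.

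\begin{lemma}\label{lem:boundary}
There are a subspace $\cE$ containing the $\Sigma_i^*$ and a tuple $x'\in\cE^m$ such that $x-x'$ is negligible. Moreover, at $x'$ the restriction of $g$ to $\cE^m$ has negligible gradient, and any negative eigenvalue of its Hessian is negligible.
\end{lemma}
\begin{proof}
If all $\Sigma_j$ are positive definite, every direction is free. Take $\cE$ to be the space of symmetric matrices and $x'=x$.

Otherwise \eqref{eq:margin} holds. Let $\cE$ be the span of the $\Sigma_i^*$, and let $x_j'$ be the orthogonal projection of $x_j$ onto $\cE$. The Gram matrix of the $\Sigma_i^*$ is at least $\gamma^2I/2$, and $0\preceq\Sigma_i^*\preceq m\Sigma_0$. Thus
\begin{equation}\label{eq:order}
\pm\xi\preceq\Os(\|\xi\|)\,\Sigma_0\qquad\text{for all }\xi\in\cE .
\end{equation}

\emph{Step 1: $x'_j\succeq\Sigma_0/4$.}
Write $xJ=X=YR+Z$, where $R=JRJ$ and $Y\T Z=0$. Obtain $R'$ from $R$ by replacing each singular value $\sigma$ with $\min(\sigma,1)$, and put $x''=x_0\one\T+YR'$. By \eqref{eq:margin} and \eqref{eq:order}, $x_j''\succeq\Sigma_0/3$. Hence $x''$ is feasible, and the derivative of $F$ along $V=x-x''$ is at most zero. With $t=\|\bar x-x_0\|$, equations \eqref{eq:f12} and \eqref{eq:g} give
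\[
2\alpha\tau^{-1}t^2+\frac4{m^2}\Gamma\le\Os(t+\tau),\qquad \Gamma=\ang{XX\T-YY\T,\,X(VJ)\T}.
\]
The matrix $E=(R-R')\T R$ is positive semidefinite, and
\begin{align*}
\Gamma&=\trace\big((\gamma^2R\T R+Z\T Z)(\gamma^2E+Z\T Z)\big)-\gamma^4\trace E\\
&\ge\gamma^4\sum_{\sigma>1}(\sigma^2-1)(\sigma^2-\sigma)+\|Z\T Z\|^2\ \ge\ \gamma^4\|R-R'\|^2+\|Z\T Z\|^2 .
\end{align*}
So $t$ and $\Gamma$ are $\Os(\tau)$, and $x-x''=\Os(\tau^{1/4})$. Since $x''\in\cE^m$, also $x'-x''=\Os(\tau^{1/4})$. Now \eqref{eq:order} gives $x_j'\succeq\Sigma_0/4$.

\emph{Step 2: $\zeta=x-x'$ is negligible.}
By Step 1, $x'$ is feasible, so $Dg(x)[\zeta]$ is at most a negligible quantity. Split each tensor according to the number of its factors in $\cE^\perp$. This shows that $f_b(x'+u\zeta)$ is a polynomial in $u^2$ with nonnegative coefficients. Keeping only the $u^4$ term of $f_2$ gives
\[
Dg(x)[\zeta]\ge4w_{0,2}\Big\|\frac1m\sum_j\zeta_j^{\otimes2}\Big\|^2\ge\frac{4w_{0,2}}{m^2}\sum_j\|\zeta_j\|^4 .
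\]

\emph{Step 3: directions in $\cE^m$ are almost free.}
Let $\xi\in\cE^m$ be a unit direction. By Step 1 and \eqref{eq:order}, we can write $\xi_j=(x'_j)^{1/2}H_j(x'_j)^{1/2}$, where $H_j$ is symmetric with operator norm $\Os(1)$. The direction $\tilde\xi_j=x_j^{1/2}H_jx_j^{1/2}$ is free at $\theta$.

For positive semidefinite matrices, the Schatten $4$-norm satisfies $\|A^{1/2}-B^{1/2}\|_{4}\le\|A-B\|^{1/2}$ \citep[Theorem~X.1.3]{Bhatia}. By H\"older's inequality and Step 2, $\tilde\xi-\xi$ is negligible. Apply the stationarity conditions to $\tilde\xi$, and then replace $F$, $x$, $\tilde\xi$ by $g$, $x'$, $\xi$. Each replacement has a negligible effect.
\end{proof}

By \eqref{eq:g}, Lemma~\ref{lem:two} applies to $x'$, so $x'=x^\circ Q+\Os(\tau)$. Along a curve $x'e^{tA}$, with $A$ skew-symmetric and $A\one=0$, both $f_1$ and $f_2$ are exactly constant. Dividing \eqref{eq:g} by $w_{0,2}\beta\tau$ verifies the hypothesis of Corollary~\ref{cor:third}. As the means are negligible, \eqref{eq:close} follows.

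\subsection{Diagonal covariances}
Now $x=\mu$, and all directions in the means are free. The only terms of order at most two that involve the means are $f_1$ and $f_2$. Lemmas~\ref{lem:reduce} and \ref{lem:two} give $\mu=x^\circ Q+\Os(\tau)$ for some $Q\in\G$. Here $x_0$ is negligible.

Let $\xi=\Sigma-\Sigma^*Q$, with average $\bar\xi$. Either $\xi$ is free, or $\Sigma^*Q$ is feasible by \eqref{eq:margin}. In both cases $DF(\theta)[\xi]\le0$. We have
\[
Df_{0,1}[\xi]=2\|\bar\xi\|^2,\qquad Df_{1,1}[\xi]=\frac{2\gamma^2}{m^2}\|\xi J\|^2+\Os(\tau\|\xi\|).
\]
Every other term that involves the covariances has order at least four, and hence weight $\Os(\tau w_{1,1})$. Thus $\|\xi\|^2=\Os(\tau\|\xi\|)$, and $\xi=\Os(\tau)$.

Call a coordinate \emph{active} if some fitted variance vanishes there. If there is an active coordinate $k$, then the margin holds, so
\[
\tfrac12\Sigma_0(k,k)\le(\Sigma^*Q)_j(k,k)\le\tfrac32\Sigma_0(k,k)\qquad\text{for all }j .
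\]
Every fitted variance at $k$ is therefore at most $4\max_j|\xi_j(k,k)|$. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma''$ is the restriction to the active coordinates. Then $\Sigma''=\Os(\tau)$.

Let $A$ be skew-symmetric with $A\one=0$ and $\|A\|\le1$. The curve $(\mu e^{tA},\,\Sigma'e^{tA}+\Sigma'')$ moves only in free directions. Along it, $S_{1,0}$, $S_{2,0}$ and $S_{0,1}$ are constant. The derivatives of $S_{1,1}$ are $\Os(\tau)$, because only $\Sigma''$ contributes to them. The only other term of order at most three is $f_3$. Dividing the stationarity conditions by $w_{3,0}$ verifies the hypothesis of Corollary~\ref{cor:third}, and \eqref{eq:close} follows.

\subsection{Local uniqueness}
Let $\mathcal L=D\Mb(\theta^*)$. We claim that every direction $\xi=(\dot x,\dot s)$ satisfies
\begin{equation}\label{eq:jac}
\omega^{d-3\nu}\|\xi\|=\Os(\|\mathcal L\xi\|).
\end{equation}
The vectors $u_j=(1,x_j^*)$ are linearly independent and have a dual basis $u^j$ of norm $\Os(1)$. Put $\dot u_j=(0,\dot x_j)$. Contract the derivative of $\sum_lu_l^{\otimes3}$ with $u^j\otimes u^j$, and the derivative of $\sum_lu_l\otimes s_l$ with $u^j$. The results are
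\[
\dot u_j+2\ang{u^j,\dot u_j}u_j\qquad\text{and}\qquad\dot s_j+\sum_l\ang{u^j,\dot u_l}s_l^* .
\]
Pairing the first with $u^j$ gives $3\ang{u^j,\dot u_j}$. Hence these two derivatives determine $\xi$ through a linear map of norm $\Os(1)$. Their blocks are derivatives of tensors $mS_{a,b}$ of order at most $3\nu$, for which $w_{a,b}\ge\omega^{2(d-3\nu)}$. The last assertion of Lemma~\ref{lem:reduce} now gives \eqref{eq:jac}.

Take $\xi=\theta-\theta^*$, and write
\[
\Mb(\theta)-\Mb(\theta^*)=\mathcal L\xi+r_1,\qquad D\Mb(\theta)[\xi]=\mathcal L\xi+r_2 .
\]
In the diagonal model the first moment is linear in $\theta$, so $r_i=\Os(\omega^{d-2}\|\xi\|^2)$. In the full model the first three moments are affine in the covariances, and the mean part of $\xi$ is negligible. There $r_i$ is $\Os(\omega^{d-4}\|\xi\|^2)$ plus a negligible multiple of $\|\xi\|$. By \eqref{eq:close}, $r_i=\Os(\omega^{d-4\nu}\|\xi\|)$ in both models. So \eqref{eq:jac} gives $\|r_i\|\le\|\mathcal L\xi\|/4$. Since $\theta^*$ is feasible,
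\[
0\ge\tfrac12DF(\theta)[\xi]\ge\ang{\mathcal L\xi+r_1,\mathcal L\xi+r_2}-\epsilon\|\mathcal L\xi+r_2\|\ge\tfrac7{16}\|\mathcal L\xi\|^2-\tfrac54\epsilon\|\mathcal L\xi\| .
\]
Thus $\|\mathcal L\xi\|\le3\epsilon$. By \eqref{eq:jac} and $d\ge3\nu$, we get $\|\xi\|=\Os(\epsilon)$. This proves Theorem~\ref{thm:main}.\qed

\section{Applications to Parameter Estimation}

\subsection{Gradient descent and finite samples}
The constraints disappear on writing $\Sigma_j=V_jV_j\T$, where $V_j$ is square in the full model and diagonal in the diagonal model.

\begin{corollary}\label{cor:gd}
Assume the hypotheses of Theorem~\ref{thm:main} and the margin condition. Fix a bounded set of starting points $\{(\mu_j,V_j)\}_{j=1}^m$. For every sufficiently small step size, gradient descent on $F$ converges from almost every point of this set to a parameter with $\|\theta-\theta^*\|\le\Lambda^C\epsilon$, up to relabeling.
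\end{corollary}
\begin{proof}
The factored objective is a polynomial, and its second-moment part makes it coercive. With small steps the iterates stay in a compact sublevel set, and they converge by the {\L}ojasiewicz inequality \citep{AMA}. Outside a larger sublevel set we may flatten the objective so that its Hessian is bounded. For such a function and small steps, the starting points that converge to a critical point with a negative Hessian eigenvalue form a null set \citep{LSJR,PP}.

It remains to check that a critical point with positive semidefinite Hessian is second-order stationary in $\Theta$. Let $G_j=\nabla_{\Sigma_j}F$, so that $G_jV_j=0$. If $V_j$ is invertible, then $G_j=0$. If $V_jz=0$ for a unit vector $z$, then the path $V_j+twz\T$ gives $\Sigma_j+t^2ww\T$, and so $G_j\succeq0$. In both cases $\ang{G_j,\Sigma'-\Sigma_j}\ge0$ for every $\Sigma'\succeq0$. A free covariance direction has the form $V_jH_jV_j\T$, and is traced exactly by $V_j(I+tH_j)^{1/2}$. This gives the Hessian condition. In the diagonal model, argue one entry at a time.
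\end{proof}

For the empirical tensor $\Mh=\frac1p\sum_{i=1}^p\bar X_i^{\otimes d}$ of $p$ independent samples,
\[
\E(\epsilon^2)\le\frac1p\E\|\bar X\|^{2d}=\Os\big((\omega^2+\sqrt n)^d/p\big),
\]
because $\trace\Sigma_i^*\le\Lambda\sqrt n$. With $\Lambda$, $\omega$, the accuracy and the confidence fixed, $p=\bigO(n^{d/2})$ samples therefore suffice.

\subsection{Random mixtures}
Let $W_1,\dots,W_m$ be independent matrices from the Gaussian orthogonal ensemble, with off-diagonal variance $1/n$, and let $\Sigma_i^*=I+W_i/10$. If $n\ge m^C$ with $C$ large, then with probability at least $0.99$, for all $i,k$,
\begin{equation}\label{eq:goe}
\sup_{\|c\|\le1}\Big\|\sum_ic_iW_i\Big\|_{\mathrm{op}}\le3,\quad |\trace W_i|\le\sqrt n,\quad|\ang{W_i,W_k}-n\delta_{ik}|\le\sqrt n .
\end{equation}
Indeed, for a fixed unit vector $c$ the sum has the law of $W_1$, whose operator norm exceeds $5/2$ with probability $e^{-\Omega(n)}$. A $\frac16$-net of size at most $13^m$ gives the first bound. The others follow from Chebyshev's inequality.

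\begin{corollary}\label{cor:random}
For $d\ge6$ there are constants $C_1,C_2$ such that the following holds. Let $n\ge m^{C_2}$, assume \eqref{eq:goe}, and let $\|\mu_i^*\|\le n^{1/5}$. For $\omega=m^{C_1}n^{1/4}$, every second-order stationary point of the population objective in the full model is $\theta^*$, up to relabeling. Corollary~\ref{cor:gd} applies with $\epsilon=0$.
\end{corollary}
\begin{proof}
The left side of \eqref{eq:margin} is at most $0.3I$ and $\Sigma_0\succeq0.7I$, so there is a margin. Divide the data and $\omega$ by $n^{1/4}$. Then Theorem~\ref{thm:main} applies with $\gamma=1/10$, $\Lambda=10m$ and $\eta=\bigO(n^{-1/10})$.
\end{proof}

\subsection{Comparison to the likelihood}
Let $\phi_i^*$ and $\phi_j$ be the true and fitted component densities, and let $\E_i$ denote expectation under $\phi_i^*$. The population log-likelihood is
\[
\ell(\theta)=\frac1m\sum_i\E_i\log\Big(\frac1m\sum_j\phi_j\Big).
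\]
We use the pattern identified by \citet{JZBWJ} and \citet{CSXZ} for known covariances. Two fitted components share one true component, and a third covers two.

\begin{theorem}\label{thm:lik}
There are absolute constants $c,C>0$ such that the following holds. Let $m\ge3$ and $n\ge m^C$, assume \eqref{eq:goe}, and let $\|\mu_i^*\|\le1$. Then $\ell$ has a local maximizer $\theta$ with $\ell(\theta)\le\ell(\theta^*)-cn/m$.
\end{theorem}
\begin{proof}
Let $\psi$ be the Gaussian with the mean and covariance of $\frac12(\phi_2^*+\phi_3^*)$. Put $\psi_1=\psi_2=\phi_1^*$, $\psi_3=\psi$, and $\psi_j=\phi_j^*$ for $j\ge4$. Let
\[
\mathcal U=\{\theta:\TV(\phi_j,\psi_j)\le0.9\text{ for all }j\}.
\]
On $\mathcal U$ we have $\int\sqrt{\phi_j\psi_j}\ge0.1$. For two Gaussians this integral equals
\[
\prod_k\Big(\frac{2\sqrt{t_k}}{1+t_k}\Big)^{1/2}\exp\Big(-\tfrac14(\mu-\mu')\T(\Sigma+\Sigma')^{-1}(\mu-\mu')\Big),
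\]
where the $t_k$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. So the parameters of $\phi_j$ are within $\bigO(1)$ of those of $\psi_j$, and its eigenvalues lie between positive absolute constants. In particular, $\mathcal U$ is compact.

Assign to the true component $i$ a set $A_i$ of fitted indices: $A_1=\{1,2\}$, $A_2=A_3=\{3\}$, and $A_i=\{i\}$ otherwise. We claim that on $\mathcal U$,
\begin{equation}\label{eq:klgap}
\KL(\phi_i^*\|\phi_b)-\KL(\phi_i^*\|\phi_a)\ge2c'n\qquad(a\in A_i,\ b\notin A_i)
\end{equation}
for an absolute constant $c'>0$. For centered Gaussians, $\KL$ is a Bregman divergence of $-\frac12\log\det$. If both spectra lie in $[0.7,1.3]$, it lies between $\|\Sigma-\Sigma'\|^2/6.76$ and $\|\Sigma-\Sigma'\|^2/1.96$. Put $L=n/50$. Up to $\bigO(\sqrt n)$, distinct true covariances have squared distance $L$. The midpoint of $\Sigma_2^*$ and $\Sigma_3^*$ has squared distance $L/4$ from these two and $3L/4$ from the others. Changing the parameters by $\bigO(1)$ changes each divergence by $\bigO(\sqrt n)$. Since $4\cdot1.96>6.76$, \eqref{eq:klgap} follows.

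Under $\phi_i^*$, the variable $Z=\log(\phi_b/\phi_a)$ is a quadratic polynomial in a Gaussian vector, with mean at most $-2c'n$ and variance $\bigO(n)$. Its fourth central moment is thus $\bigO(n^2)$, and
\[
\E_i\log(1+e^Z)\le e^{-c'n}+\E_i(Z+c'n)_+\le e^{-c'n}+\frac{\E_i|Z-\E_iZ|^4}{(c'n)^3}=\bigO(1/n).
\]
Uniformly on $\mathcal U$, we therefore have $\ell=\ell_0+\bigO(m/n)$, where
\[
\ell_0=\frac1m\sum_i\E_i\log\Big(\frac1m\sum_{a\in A_i}\phi_a\Big).
\]
Let $\theta_0$ be the parameter with $\phi_j=\psi_j$. Since $\log(\psi/\phi_3)$ is quadratic,
\[
m\big(\ell_0(\theta_0)-\ell_0(\theta)\big)=\KL\big(\phi_1^*\|\tfrac12(\phi_1+\phi_2)\big)+2\KL(\psi\|\phi_3)+\sum_{j\ge4}\KL(\phi_j^*\|\phi_j).
\]
Suppose that $\TV(\phi_j,\psi_j)=0.9$ for some $j$. If $j\le2$, some event has probability at least $0.9$ under $\phi_j$ and at most $0.1$ under $\phi_1^*$, so $\TV(\phi_1^*,\frac12(\phi_1+\phi_2))\ge0.35$. For any $j$, Pinsker's inequality then bounds the right side below by $0.24$. Since $n\gg m^2$, a maximizer $\theta$ of $\ell$ on $\mathcal U$ has all $\TV(\phi_j,\psi_j)<0.9$. It is therefore a local maximizer. Finally,
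\[
\ell(\theta^*)-\ell_0(\theta_0)\ge\frac1m\big(\KL(\phi_2^*\|\psi)+\KL(\phi_3^*\|\psi)-\log2\big)=\Omega(n/m),
\]
while $\ell(\theta)\le\ell_0(\theta_0)+\bigO(m/n)$.
\end{proof}

\section{Conclusions}

On one family of high-dimensional mixtures, fitted with the same full-covariance model, the likelihood has a bad local maximum and moment matching has no spurious local minimum. The proof also gives the augmentation constant a geometric role. It must be large enough for the low-order moments to force a rotated copy of the true simplex, and small enough for the omitted cumulants to remain negligible. For unit-scale covariances, the resulting choice is $\omega=\mathrm{poly}(m)\,n^{1/4}$.

Several questions remain. Our weights are known and equal, whereas \citet{PKK} also fit the weights. The covariances, or in the diagonal model the means, must be nearly equidistant. Without the margin condition we do not exclude local minima with singular covariances. We have not bounded the number of gradient steps. Finally, the exponents are not optimized, so the theorem does not reach the problem sizes used in existing experiments.

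\appendix
\section{Supporting Lemma}

The following inequality completes the proof of Proposition~\ref{prop:cubic}.

\begin{lemma}\label{lem:scalar}
Let $0<\rho<1$, and let real numbers $y_k\le\rho$ satisfy $\sum y_k^2=r=1-\rho^2$. Put $\delta=\sum y_k^2(\rho-y_k)$. If $\delta\le r$, then
\[
\sum y_k^2(\rho-y_k)^2\le\delta+\frac{\delta^2}{1+\rho}.
\]
\end{lemma}
\begin{proof}
Let $x=-\min_ky_k$ and $U=\rho+x$. The left side is at most $U\delta$, so we may assume $U>1$. Then $1-\rho<x\le1$ and $\delta\ge x^2U$.

Suppose first that $\rho\le2/3$. It suffices to show $(1+\rho)(U-1)\le x^2U$, that is,
\[
x^3+\rho x^2-(1+\rho)x+1-\rho^2\ge0 .
\]
This expression decreases in $\rho$. At $\rho=2/3$ its minimum over $x\ge0$ is $5/729$, attained at $x=5/9$.

Now suppose that $\rho\ge2/3$. With $p_l=\sum y_k^l$, expansion gives
\[
p_2^3-p_3^2-2(p_2p_4-p_3^2)\ge\sum_{k<l}y_k^2y_l^2(y_k+y_l)^2\ge0 .
\]
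Under the probability weights $y_k^2/r$, the variable $\rho-y_k$ has mean $t=\delta/r$. By the last display, its variance $v$ satisfies $2v\le r-(\rho-t)^2$. The lemma asserts that $v\le t-\rho t^2$. It therefore suffices to prove
\[
\chi(t):=2\rho^2-1+2(1-\rho)t+(1-2\rho)t^2\ge0 .
\]
We have $t_0\le t\le1$ with $t_0=(1-\rho)/(1+\rho)$, since $\delta\ge(1-\rho)^2$. The function $\chi$ is concave, and
\[
\chi(1)=2(1-\rho)^2,\qquad(1+\rho)^2\chi(t_0)=2-8\rho+4\rho^2+4\rho^3+2\rho^4 .
\]
The last polynomial equals $2/81$ at $\rho=2/3$ and increases from there.
\end{proof}

\end{document}
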